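\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\bar{x}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for Adaptively Sketched\\ Bregman Projection Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sketched Bregman projection (SBP) method of Yuan, Zhang, Wang and Zhang computes structured solutions of linear systems and contains the randomized Kaczmarz and sparse Kaczmarz methods. Its linear convergence under adaptive sampling rests on an error bound that those authors quote from earlier work. We prove the whole theorem, error bound included, by applying one elementary inequality three times. The key is to use calmness of the subdifferential at a proximal point instead of at the iterate. This removes the case distinction and the bound on subgradients needed in the shortest earlier proof of the error bound that we know. The hypotheses are unchanged, the constants are explicit, and the rate is never worse than the original one. It also stays nontrivial when the matrix has a null space.
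\end{abstract}

\section{Introduction}
The randomized Kaczmarz method \cite{SV} solves a consistent linear system
\begin{equation}\label{LS}
Ax=b,\qquad 0\neq A\in\RR^{m\times n},\quad b\in\RR^m,
\end{equation}
by projecting onto one random equation at a time. It has been extended in two directions. Replacing the Euclidean distance by the Bregman distance of a $\mu$-strongly convex function $f$ steers the iterates to the solution $\bx$ that minimizes $f$, for instance a sparse one \cite{LSW,SL}. Replacing single equations by sketches $S_i^\top Ax=S_i^\top b$ gives the sketch-and-project method \cite{GR}, in which the sketch may be chosen adaptively \cite{GMMN}.

Yuan, Zhang, Wang and Zhang \cite{YZWZ} combined the two directions in the sketched Bregman projection (SBP) method
\begin{equation}\label{SBP}
x^{k+1}=\arg\min_{x\in\RR^n}D_f^{x_*^k}(x^k,x)\quad\mbox{subject to}\quad S_{i_k}^\top Ax=S_{i_k}^\top b.
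\end{equation}
(A related scheme for differentiable generating functions appears in \cite{KS}.) Their main result \cite[Theorem 4.3]{YZWZ} covers a general adaptive sampling rule. Under calmness and linear regularity, it says that the expected Bregman distance to $\bx$ shrinks by the factor
\[
1-\frac{\mu\gamma\tilde\sigma^2}{2\|A\|^2}
\]
per step. Here $\tilde\sigma^2$ is a spectral constant of the rule, and $\gamma>0$ is the constant in an error bound
\begin{equation}\label{EB}
\gamma\,D_f^{x_*}(x,\bx)\le\|Ax-b\|^2 .
\end{equation}

The difficulty lies in \eqref{EB}. It is quoted in \cite{YZWZ} from Sch\"opfer and Lorenz \cite[Theorem 3.10]{SL}, who deduce it from Sch\"opfer's results on restricted strong convexity of the dual problem \cite{S}. Later analyses of related methods also assume or quote it \cite{LW,ZHSX,LDY}. The shortest complete proof that we know is due to Sch\"opfer, Lorenz, Tondji and Winkler \cite[Lemma 3.8 and Theorem 3.9]{SLTW}. Since calmness holds only near $\bx$, they treat near and far points separately, and they control the far points through a growth bound on the subgradients.

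We attach to every point, near or far, a proximal point that always lies in the region of calmness. The whole theorem then follows from the classical three-point inequality, used to compare an iterate with its proximal point, with the solution, and with the next iterate. The first two comparisons give the error bound and the third gives the descent. The first comparison is an instance of Carlier's inequality \cite{C}, and the other two are standard. Our contribution is their combination into a proof that needs no restricted strong convexity, no bound on subgradients and no separate argument for far points. We also replace the four spectral constants of \cite{YZWZ} by a single one.

Section 2 fixes notation and states the three-point inequality. Section 3 recalls the method and proves the error bound. Section 4 proves the convergence theorem and specializes it to particular sampling rules. Section 5 treats the two Kaczmarz methods, and Section 6 concludes.

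\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\cR(\cdot)$ for the range, $(\cdot)^\dagger$ for the pseudoinverse, and $[q]=\{1,\dots,q\}$. The smallest positive singular value of $A$ is $s_A$. Throughout, the convex function $f:\RR^n\to\RR$ is $\mu$-strongly convex with $\mu>0$, that is,
\begin{equation}\label{sc}
f(y)\ge f(x)+\langle x_*,y-x\rangle+\frac\mu2\|y-x\|^2\qquad\mbox{for all } x,y\in\RR^n,\ x_*\in\partial f(x).
\end{equation}
Let $\bx$ be the minimizer of $f$ subject to \eqref{LS}, put
\[
C:=\partial f(\bx),\qquad V:=\cR(A^\top),
\]
and let $P$ be the orthogonal projector onto $V$.

Two textbook facts are used. The first is needed to write down the method: the conjugate $f^*(z)=\sup_x\{\langle z,x\rangle-f(x)\}$ is finite and differentiable, and $x=\nabla f^*(z)$ if and only if $z\in\partial f(x)$ \cite{R}. The second is the existence of proximal points \cite{M}: for all $z\in\RR^n$ and $L>0$,
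\begin{equation}\label{prox}
\mbox{there is } y\in\RR^n \mbox{ with } z-L(y-\bx)\in\partial f(y).
\end{equation}
Indeed, let $y$ minimize the continuous coercive function $f-\langle z,\cdot\rangle+\frac L2\|\cdot-\bx\|^2$. Compare $y$ with $y+r(x-y)$, use convexity of $f$, divide by $r$ and let $r\downarrow0$. This gives $f(x)-f(y)\ge\langle z-L(y-\bx),x-y\rangle$ for every $x$.

\subsection{Bregman distance}
\begin{definition}
We call $(x,x_*)$ a \emph{pair} if $x_*\in\partial f(x)$. Its Bregman distance to a point $y$ is
$D_f^{x_*}(x,y):=f(y)-f(x)-\langle x_*,y-x\rangle$. We abbreviate $D(x,x_*):=D_f^{x_*}(x,\bx)$.
\end{definition}
By \eqref{sc}, $D(x,x_*)\ge\frac\mu2\|x-\bx\|^2\ge0$. The next lemma is the three-point identity of Chen and Teboulle \cite{CT} combined with strong convexity.

\begin{lemma}\label{three}
Any two pairs $(x,x_*)$ and $(y,y_*)$ satisfy
\begin{equation}\label{key}
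D(x,x_*)-D(y,y_*)\ \ge\ \langle x_*-y_*,\,y-\bx\rangle+\frac\mu2\|x-y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The left side minus the inner product equals $f(y)-f(x)-\langle x_*,y-x\rangle$. Apply \eqref{sc}.
\end{proof}

\subsection{Sketching}
Let $S_1,\dots,S_q$ be matrices with $m$ rows, and set $H_i:=S_i(S_i^\top AA^\top S_i)^\dagger S_i^\top$ and $Z_i:=A^\top H_iA$. With $M=A^\top S_i$ we have $Z_i=M(M^\top M)^\dagger M^\top$, so $Z_i$ is the orthogonal projector onto $\cR(A^\top S_i)\subset V$. In particular $Z_iP=Z_i$. The \emph{sketched loss} is
\[
g_i(x):=(Ax-b)^\top H_i(Ax-b)=\|Z_i(x-\bx)\|^2 .
\]

\section{The method and its error bound}
\subsection{The SBP method}
The method starts from a pair $(x^0,x_*^0)$ with $x_*^0\in V$. Given an index $i_k$, it carries out \eqref{SBP} as follows:
\begin{equation}\label{step}
\begin{gathered}
w^k\in\arg\min_w\ f^*(x_*^k-A^\top S_{i_k}w)+\langle S_{i_k}^\top b,w\rangle,\\
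x_*^{k+1}=x_*^k-A^\top S_{i_k}w^k,\qquad x^{k+1}=\nabla f^*(x_*^{k+1}).
\end{gathered}
\end{equation}
A minimizer exists: in terms of $z=x_*^k-A^\top S_{i_k}w$ the objective is a constant plus $f^*(z)-\langle z,\bx\rangle$, and the latter is at least $\|z\|-\max_{\|h\|\le1}f(\bx+h)$. The gradient at $w^k$ vanishes, which means $S_{i_k}^\top Ax^{k+1}=S_{i_k}^\top b$. Hence $(x^{k+1},x_*^{k+1})$ is a pair with
\begin{equation}\label{orth}
x_*^k-x_*^{k+1}\in\cR(Z_{i_k}),\qquad Z_{i_k}(x^{k+1}-\bx)=0 .
\end{equation}
Nothing else about the step will be used. We write $D_k:=D(x^k,x_*^k)$ and define the level set
\[
\cL:=\{(x,x_*):\ x_*\in\partial f(x)\cap V,\ D(x,x_*)\le D_0\}.
\]
The following hypotheses are those of \cite[Theorem 4.3]{YZWZ}.

\begin{assumption}\label{ass}
The map $\partial f$ is \emph{calm} at $\bx$: there are $\varepsilon,L_0>0$ such that
\begin{equation}\label{calm}
\dist(y_*,C)\le L_0\|y-\bx\|\qquad\mbox{for all pairs }(y,y_*)\mbox{ with }\|y-\bx\|\le\varepsilon .
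\end{equation}
The sets $C$ and $V$ are \emph{linearly regular}: they intersect, and there is $\nu>0$ such that
\begin{equation}\label{reg}
\dist(z,C\cap V)\le\nu\big(\dist(z,C)+\dist(z,V)\big)\qquad\mbox{for all }z\in\RR^n .
\end{equation}
\end{assumption}

\begin{lemma}[Error bound]\label{eb}
Let Assumption \ref{ass} hold and put $L:=\max\{L_0,D_0/\varepsilon^2\}$. Then
\[
D(x,x_*)\le4\nu^2L\,\|P(x-\bx)\|^2\qquad\mbox{for all }(x,x_*)\in\cL .
\]
\end{lemma}
\begin{proof}
Write $D=D(x,x_*)$. By \eqref{prox} there is a pair $(y,y_*)$ with $x_*-y_*=L(y-\bx)$. Inequality \eqref{key} gives
\begin{equation}\label{carlier}
L\|y-\bx\|^2\le D .
\end{equation}
Since $D\le L\varepsilon^2$, calmness applies at $y$. As $x_*\in V$, linear regularity yields
\[
\dist(x_*,C\cap V)\le\nu\big(\|x_*-y_*\|+\dist(y_*,C)\big)\le2\nu L\|y-\bx\|\le2\nu\sqrt{LD}.
\]
Let $c$ be the point of the closed set $C\cap V$ nearest to $x_*$. Apply \eqref{key} to the pairs $(\bx,c)$ and $(x,x_*)$, in this order. Since $D(\bx,c)=0$ and $x_*-c\in V$, we obtain
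\[
D\le\langle x_*-c,x-\bx\rangle=\langle x_*-c,P(x-\bx)\rangle\le2\nu\sqrt{LD}\,\|P(x-\bx)\|,
\]
which is the claim.
\end{proof}

The last step, which pairs the error with the nearest point of $C\cap V$, is the one used in \cite{SLTW}. The difference comes before it. In \cite{SLTW}, calmness is applied at $x$, so points outside the $\varepsilon$-ball need a second argument. That argument assumes linear growth of $\partial f$ and in return gives a global bound. On $\cL$ one could use boundedness of $\partial f$ on bounded sets instead, but the two cases and the subgradient bound would remain.

Estimate \eqref{carlier} is Carlier's inequality \cite{C}, whose relevance to Bregman distances was pointed out in \cite[Remark 4.6]{BSW}. Its consequence $\dist(x_*,C)^2\le4LD$ is a level-set form of the local quadratic growth that Arag\'on Artacho and Geoffroy derive from calmness by Ekeland's principle \cite[Corollary 4.3]{AG}.

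\subsection{The sampling rule}
Fix $\theta\in[0,1]$. For each $k$, prescribe a size $\beta_k\in[q]$ and a distribution $p_1^k$ on the subsets of $[q]$ of that size. For each such subset $\tau$, also prescribe a distribution $p_2^k$ on $\tau$. Step $k$ of \cite[Algorithm 2]{YZWZ} reads as follows.

\begin{center}
\begin{tabular}{l}
\hline
Algorithm 1\quad One step of the adaptive SBP method\\
\hline
1: Draw $\tau_k\sim p_1^k$.\\
2: Set $T_k=\theta\max_{j\in\tau_k}g_j(x^k)+(1-\theta)\,\EE_{j\sim p_2^k}[g_j(x^k)]$.\\
3: Draw $i_k$ from any distribution on $\cW_k=\{i\in\tau_k:\ g_i(x^k)\ge T_k\}$.\\
4: Compute $(x^{k+1},x_*^{k+1})$ by \eqref{step}.\\
\hline
\end{tabular}
\end{center}

\noindent The set $\cW_k$ is nonempty because it contains an index of largest loss in $\tau_k$. Define
\begin{equation}\label{G}
G_k(v):=\theta\,\EE_{\tau\sim p_1^k}\Big[\max_{j\in\tau}\|Z_jv\|^2\Big]+(1-\theta)\,\EE_{\tau\sim p_1^k}\EE_{j\sim p_2^k}\big[\|Z_jv\|^2\big],
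\end{equation}
and let $\EE_k$ denote expectation conditional on everything before step $k$. By construction,
\begin{equation}\label{rule}
\EE_k[g_{i_k}(x^k)]\ge\EE_k[T_k]=G_k(x^k-\bx).
\end{equation}

\section{Convergence analysis}
\subsection{The spectral constant}
As in the Euclidean analysis of \cite{GMMN}, we measure the sampling rule on the row space of $A$.

\begin{definition}
Let $\sigma_k^2:=\min\{G_k(v):\ v\in V,\ \|v\|=1\}$.
\end{definition}
The $Z_j$ are orthogonal projectors with $Z_jP=Z_j$, so $0\le\sigma_k^2\le1$ and
\begin{equation}\label{spec}
G_k(v)=G_k(Pv)\ge\sigma_k^2\|Pv\|^2\qquad\mbox{for all }v\in\RR^n .
\end{equation}
Suppose that $p_1^k$ and $p_2^k$ are positive and that the sketches are \emph{exact} \cite{RT}, meaning $\bigcap_j\Null(Z_j)=\Null(A)$. Then each unit vector $v\in V$ has $Z_jv\ne0$ for some $j$. Thus $G_k(v)>0$, and so $\sigma_k^2>0$.

The rate in \cite{YZWZ} is expressed through
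\[
\tilde\sigma_k^2:=\theta\,\sigma^2_{p_1^k,\infty}+(1-\theta)\,\sigma^2_{p_1^k,p_2^k},
\]
where the two constants are the separate infima of the two expectations in \eqref{G} over unit vectors $v\notin\Null(A)$. These vectors include the unit vectors of $V$, so
\begin{equation}\label{compare}
\sigma_k^2\ge\tilde\sigma_k^2 .
\end{equation}

\subsection{Convergence of adaptive SBP}
\begin{theorem}\label{main}
Let $f$ be $\mu$-strongly convex, let Assumption \ref{ass} hold, and let $x_*^0\in\partial f(x^0)\cap\cR(A^\top)$. Then \eqref{EB} holds on $\cL$ with $\gamma=s_A^2/(4\nu^2L)$, where $L$ is as in Lemma \ref{eb}. For every $\gamma>0$ such that \eqref{EB} holds on $\cL$, the iterates of Algorithm 1 satisfy
\begin{equation}\label{rate}
\EE[D_{k+1}]\ \le\ D_0\prod_{j=0}^k\Big(1-\frac{\mu\gamma\sigma_j^2}{2\|A\|^2}\Big)\ \le\ D_0\prod_{j=0}^k\Big(1-\frac{\mu\gamma\tilde\sigma_j^2}{2\|A\|^2}\Big).
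\end{equation}
More generally, $\gamma/\|A\|^2$ may be replaced by any $\kappa>0$, such as $1/(4\nu^2L)$, for which
\begin{equation}\label{kappa}
\kappa\,D(x,x_*)\le\|P(x-\bx)\|^2\qquad\mbox{on }\cL .
\end{equation}
\end{theorem}
\begin{proof}
We have $s_A\|P(x-\bx)\|\le\|Ax-b\|\le\|A\|\,\|P(x-\bx)\|$. The left inequality and Lemma \ref{eb} give the first claim. The right one shows that $\kappa=\gamma/\|A\|^2$ satisfies \eqref{kappa}, so it suffices to treat a general $\kappa$.

Apply \eqref{key} to $(x^k,x_*^k)$ and $(x^{k+1},x_*^{k+1})$. By \eqref{orth} the inner product vanishes, and
\begin{equation}\label{descent}
D_k-D_{k+1}\ge\frac\mu2\|x^k-x^{k+1}\|^2\ge\frac\mu2\|Z_{i_k}(x^k-x^{k+1})\|^2=\frac\mu2\,g_{i_k}(x^k).
\end{equation}
By \eqref{orth} and \eqref{descent}, all iterates lie in $\cL$. Taking $\EE_k$ and using \eqref{rule}, \eqref{spec} and \eqref{kappa}, we get
\begin{equation}\label{onestep}
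\EE_k[D_{k+1}]\le D_k-\frac\mu2\sigma_k^2\|P(x^k-\bx)\|^2\le\Big(1-\frac{\mu\kappa\sigma_k^2}2\Big)D_k .
\end{equation}
If $D_0=0$, all $D_k$ vanish and there is nothing to prove. Otherwise $\kappa D_0\le\|x^0-\bx\|^2\le2D_0/\mu$, so the factors in \eqref{onestep} are nonnegative. Induction and \eqref{compare} give \eqref{rate}.
\end{proof}

The descent estimate \eqref{descent} also appears in \cite{YZWZ}, and for sketches of full row rank it goes back to \cite[Lemma 2.4]{LSW}. The outer inequality in \eqref{rate} is \cite[Theorem 4.3]{YZWZ}. Two details of the original statement deserve comment.

First, the product is printed there as the $(k+1)$st power of its last factor. The two agree when the sampling parameters do not depend on $k$, and otherwise the power can be wrong. Take $f=\frac12\|\cdot\|^2$, $A=I_2$, $b=(1,1)^\top$, $S_i=e_i$, $x^0=0$, $\gamma=2$ and $\beta_k=1$. Sample twice with probabilities $(0.9,0.1)$ and then once uniformly. Then $D_0=1$ and $\EE[D_3]=0.205>(1/2)^3$.

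Second, if $\Null(A)\ne\{0\}$, then $\tilde\sigma_k^2=0$ as defined. Indeed, adding a large null vector to $v$ changes no $Z_jv$ and makes $\|v\|$ arbitrarily large. The first bound in \eqref{rate} does not degenerate in this way. If the infima in $\tilde\sigma_k^2$ are taken over $V$ instead, then \eqref{compare} still holds, so Theorem \ref{main} covers that reading as well.

\subsection{Special cases of the sampling rule}
For a distribution $p$ on $[q]$, let $\sigma_p^2$ and $\sigma_\infty^2$ be the minima of $\EE_{j\sim p}\|Z_jv\|^2$ and $\max_j\|Z_jv\|^2$ over unit vectors $v\in V$. They are at least as large as the constants of the same names in \cite{YZWZ}. Let $u$ be the uniform distribution. Table \ref{tab} is read off from \eqref{G}. Its last line uses that a maximum over $\tau$ is at least the average over $\tau$.

\begin{table}[ht]
\centering
\caption{Special cases of Theorem \ref{main} and of \eqref{onestep}.}\label{tab}
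\begin{tabular}{|l|l|l|l|}
\hline
Rule & Parameters & Lower bound on $\sigma_k^2$ & Result in \cite{YZWZ}\\
\hline
Non-adaptive & $\beta_k=1$, $p_1^k=p$ & $\sigma_p^2$ & Theorems 4.1, 4.2\\
Max-distance & $\beta_k=q$, $\theta=1$ & $\sigma_\infty^2$ & Theorem 4.4\\
Capped & $\beta_k=q$, $p_2^k=p$ & $\theta\sigma_\infty^2+(1-\theta)\sigma_p^2$ & Theorem 4.7\\
Sketch Motzkin & $\theta=1$ & $\sigma^2_{p_1^k,\infty}$ & Theorem 4.8\\
Sketch Motzkin & $\theta=1$, $p_1^k$ uniform & $\sigma_u^2$ & Theorem 4.8\\
\hline
\end{tabular}
\end{table}

The proof of \eqref{onestep} is unchanged if the sampling parameters depend on the past. One can also exploit that $g_{i_{k-1}}(x^k)=0$ for $k\ge1$, by \eqref{orth}. Let $q\ge2$ and $k\ge1$, and write $g_j=g_j(x^k)$. For the max-distance rule,
\[
\EE_{j\sim p}[g_j]\le(1-\min_jp_j)\max_jg_j ,
\]
so \eqref{onestep} holds with $\sigma_p^2/(1-\min_jp_j)$ in place of $\sigma_k^2$, as in \cite[Theorem 4.5]{YZWZ}. If $i_k$ is drawn in proportion to the losses, assumed not all zero, then the Cauchy--Schwarz inequality gives
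\[
\EE_k[g_{i_k}]=\frac{\sum_jg_j^2}{\sum_jg_j}\ge\frac1{q-1}\sum_jg_j ,
\]
so \eqref{onestep} holds with $\frac q{q-1}\sigma_u^2$.

The side result \cite[Theorem 4.6]{YZWZ} states the factor $2$ in place of $\frac q{q-1}$, but this fails for $q\ge3$. Take $f=\frac12\|\cdot\|^2$, $A=I_q$, $b=(1,\dots,1)^\top$, $S_i=e_i$ and $x^0=0$. Then $\gamma=2$, $\sigma_u^2=1/q$, and each of the first $q$ steps corrects one new coordinate. Hence $D_2/D_1=1-\frac1{q-1}$, and the factor $\frac q{q-1}$ is attained.

\section{Applications}
\subsection{Randomized Kaczmarz method}
Let $f=\frac12\|\cdot\|^2$. On $\cL$ both $x=x_*$ and $\bx$ lie in $V$, so $D(x,x_*)=\frac12\|P(x-\bx)\|^2$. Thus $\kappa=2$ satisfies \eqref{kappa}, and the factor per step is $1-\sigma_k^2$. For $S_i=e_i$ and fixed probabilities proportional to the squared row norms, this is the Strohmer--Vershynin rate $1-s_A^2/\|A\|_F^2$ \cite{SV}. The form with $\gamma=2s_A^2$ gives only $1-\sigma_k^2s_A^2/\|A\|^2$.

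\subsection{Randomized sparse Kaczmarz method}
Let $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_1$ with $\lambda>0$, let $b\ne0$, and start at $x^0=x_*^0=0$, so that $D_0=f(\bx)$. Let $|\bx|_{\min}$ be the smallest modulus of a nonzero entry of $\bx$. If $\|y-\bx\|<|\bx|_{\min}$, then $y$ has the signs of $\bx$ on the support of $\bx$, so $\partial\|\cdot\|_1(y)\subset\partial\|\cdot\|_1(\bx)$. Hence \eqref{calm} holds with $L_0=1$ and any $\varepsilon<|\bx|_{\min}$. The sets $C$ and $V$ are polyhedra, and they intersect by optimality of $\bx$. Hoffman's bound \cite{H} therefore gives \eqref{reg} for some $\nu$. Letting $\varepsilon\uparrow|\bx|_{\min}$ in Theorem \ref{main}, we obtain the factor
\[
1-\frac{\sigma_k^2}{8\nu^2}\min\Big\{1,\frac{|\bx|_{\min}^2}{f(\bx)}\Big\}
\]
for every rule in Table \ref{tab}, whatever the rank of $A$. For this particular $f$ an explicit $\gamma$ was already known (see \cite[Example 3.1]{SLTW}), and it may be inserted in \eqref{rate} as well.

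\section{Conclusion}
Linear convergence of the adaptive SBP method follows from three uses of inequality \eqref{key}, two in Lemma \ref{eb} and one in Theorem \ref{main}. A single proximal point makes the local calmness assumption available on the whole level set. The sampling rule enters only through the expected threshold $G_k$, so the same proof applies to any other rule with lower bounds of the form \eqref{rule} and \eqref{spec}.

\end{document}
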